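\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gW}{\mathcal{W}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Subordinate Diffusions with an Unknown Clock:\\ Characterization and Efficient Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
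A diffusion run on an independent random clock keeps its eigenfunctions, and therefore satisfies the Hansen--Scheinkman moment conditions whatever the clock is. We show that these conditions exhaust the content of the model. For an ergodic scalar diffusion with discrete spectrum we prove a converse to Bochner's subordination. If the diffusion has a natural boundary, every positively dependent transition law that satisfies the conditions is the law of the diffusion at an independent random time, and the distribution of that time is unique. Both assertions fail for every such diffusion without a natural boundary. Under regularity conditions that hold for the standard mean-reverting models, we then prove that the moment conditions span the orthogonal complement of the scores of the subordinator. This yields an explicit estimator of the diffusion parameters which attains the semiparametric efficiency bound at a fixed sampling interval, without using transition densities, eigenfunctions or a model for the clock. Finally, we show that $n$ observations reveal the distribution of the clock up to the time $2\sum_{0<\lambda_k\le\log n}1/\lambda_k$, where $\lambda_k$ are the eigenvalues. This horizon is sharp up to an additive constant.
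\end{abstract}

\emph{Keywords}: time change, subordinate diffusions, Lancaster problem, natural boundary, estimating functions, semiparametric efficiency.

\section{Introduction}
Running a diffusion $X$ on an independent L\'evy subordinator $T$ produces a Markov process $Y_t=X_{T_t}$ with state-dependent jumps. Time changes of this kind have been used for interest rates \citep{CHLS}, commodity prices \citep{LL} and volatility indices \citep{GL}. Their appeal rests on the fact that the clock alters the eigenvalues of $X$ but not its eigenfunctions. The same fact drives the statistical theory, because it makes the moment conditions of \citet{HS} valid for $Y$ regardless of the clock.

\citet{GL} study the case in which only a discrete sample of $Y$ is available. They show that its law determines $X$ up to scale, together with the values of the Laplace exponent of $T$ at the eigenvalues. They estimate the diffusion from Hansen--Scheinkman conditions, and then fit a parametric subordinator using the eigenfunctions. However, the clock is latent, and applications rarely dictate its form. In this paper we leave it unspecified. We determine which processes are subordinate diffusions, how accurately the diffusion can be estimated, and how much can be learned about the clock.

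\subsection{Subordinate Diffusions}
Let $X$ be a diffusion on an interval with end-points $l<r$, with generator $\gG f=\frac12\sigma^2f''+bf'$. We work with the class considered by \citet{GL}, except that less smoothness is required.

\begin{assumption}\label{a1}
(1) $b$ and $\sigma$ are continuous on $(l,r)$ and $\sigma>0$. (2) The speed measure is finite, and accessible boundaries are instantaneously reflecting. (3) The spectrum of $\gG$ is purely discrete.
\end{assumption}

Let $q$ be the stationary law, put $\bar q(x)=q((x,r))$, and always take $X_0\sim q$. We normalize the scale function $s$ so that $\gG=\frac{d}{dq}\frac{d}{ds}$. The Dirichlet form $\gE(f,f)=\int(df/ds)^2ds$ is defined on all locally absolutely continuous $f\in L^2(q)$ for which it is finite. The semigroup $\gP_t$ maps nondecreasing functions to nondecreasing functions, and its density with respect to $q$ is denoted by $p_t(x,y)$. The eigenvalues of $-\gG$ are $0=\lambda_0<\lambda_1<\cdots$, with orthonormal eigenfunctions $\varphi_0=1,\varphi_1,\dots$, taken positive near $r$. The function $\varphi_k$ has exactly $k$ zeros and satisfies
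\begin{equation}\label{flux}
\frac{d\varphi_k}{ds}(x)=\lambda_k\int_x^r\varphi_k\,dq .
\end{equation}
See \citet{HST} for this background. Fix $x_0\in(l,r)$ and let
\[
\tau(x)=\int_{x_0}^{x\vee x_0}\bar q\,ds ,
\]
which for $x>x_0$ is the mean time taken to descend from $x$ to $x_0$. In Feller's classification, $r$ is \emph{natural} if and only if $\tau(x)\to\infty$ as $x\to r$. Otherwise it is regular or entrance. The criterion at $l$ is symmetric.

The subordinator has drift $\gamma$, L\'evy measure $\nu$ and Laplace exponent $\phi(\lambda)=\gamma\lambda+\int(1-e^{-\lambda t})\nu(dt)$. We observe $y_i=Y_{i\Delta}$, $0\le i\le n$, with $\Delta$ fixed. Let $\mu$ be the law of $T_\Delta$. The sample is a reversible Markov chain with transition operator
\[
\gK=\int\gP_t\,\mu(dt),\qquad \gK\varphi_k=\rho_k\varphi_k,\qquad \rho_k=\int e^{-\lambda_kt}\mu(dt)=e^{-\Delta\phi(\lambda_k)} .
\]
Let $\gC$ be the set of $f\in C^2(l,r)$ whose derivative has compact support in $(l,r)$, and define
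\[
m_{f,g}(x,y)=\gG f(x)\,g(y)-f(x)\,\gG g(y).
\]
Consider $(\xi,\zeta)=(X_0,X_S)$, where $S$ is independent of $X$ and takes values in $[0,\infty]$. Here $X_\infty$ means an independent draw from $q$. Since $\gG$ is symmetric and commutes with $\gP_t$, this pair satisfies the Hansen--Scheinkman conditions
\begin{equation}\label{HS}
E[m_{f,g}(\xi,\zeta)]=0\quad\text{for all }f,g\in\gC .
\end{equation}
Since $\gP_t$ preserves monotonicity, the pair is also positively quadrant dependent:
\begin{equation}\label{PQD}
P(\xi>x,\ \zeta>y)\ge P(\xi>x)P(\zeta>y)\quad\text{for all }x,y .
\end{equation}

\subsection{Issues and Related Literature}
The first issue is whether anything other than a time change can satisfy \eqref{HS}. Solving \eqref{HS} amounts to finding all Markov kernels with eigenfunctions $\varphi_k$, which is known as the Lancaster problem or the Markov sequence problem. It was solved by \citet{SB} for Hermite polynomials and by \citet{G69} for Laguerre polynomials. See \citet{TT} for other polynomials with unbounded support, and \citet{BM} and \citet{G09} for semigroups. These proofs send the starting point to infinity and compare leading coefficients, so they rely on the eigenfunctions being polynomials. On compact intervals the solutions are of a different type \citep{Bo,Ga,BH}. We are not aware of an earlier converse to subordination for general eigenfunctions.

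The second issue is efficiency. The conditions \eqref{HS} are easy to use, but it is unclear how much information they discard. \citet{CHLS} discuss the choice of test functions, and \citet{AM} compare the resulting estimators with likelihood methods through asymptotic expansions. \citet{GL} optimize the weights in their second step while keeping the first step fixed. As far as we know, it has not been determined whether \eqref{HS} can deliver the best precision available when the clock is unknown.

The third issue is inference on the clock. \citet{BS} estimate the law of the random time when the background process is a Brownian motion or a L\'evy process. The Laplace transform of $\mu$ is then visible along a curve, whereas here it is visible only at the eigenvalues. \citet{CT} treat a randomly sampled diffusion, but they observe the sampling times.

Our results are as follows.
\begin{itemize}
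\item[(1)] Conditions \eqref{HS} and \eqref{PQD} characterize subordination if and only if $X$ has a natural boundary (Theorem \ref{t1}). If exactly one boundary is natural, \eqref{HS} alone suffices, which solves the Lancaster problem for all such diffusions. The same criterion decides whether the clock is identified (Theorem \ref{t2}). Only Assumption \ref{a1} is needed.
\item[(2)] The functions $m_{f,g}$ span the orthogonal complement of the nuisance scores (Proposition \ref{complete}). An explicit estimator built from them attains the semiparametric efficiency bound (Theorem \ref{t3}).
\item[(3)] We locate, up to an additive constant, the time beyond which the distribution of the clock cannot be estimated from $n$ observations (Theorem \ref{t4}).
\end{itemize}
In (1) we keep the classical idea of sending the starting point to the boundary, and replace leading coefficients by an asymptotic formula valid for all eigenfunctions. In (2), reaching a bound with a growing set of moments goes back to \citet{Ch}, and the new ingredient is the spanning property. In (3) we use Blaschke products, as \citet{Ne} did for M\"untz approximation.

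\subsection{Organization of the Paper}
Section \ref{s2} gives the characterization and identification theorems. Section \ref{s3} defines the estimators and Section \ref{s4} proves their optimality. Section \ref{s5} checks the assumptions in standard models, and Section \ref{s6} concludes. The proofs for Sections \ref{s2} and \ref{s5} are in the appendix.

We write $\|\cdot\|_a$ for the norm of $L^a(q)$ or $L^a(q\otimes q)$, $\langle f,g\rangle=\int fg\,dq$, and $|\cdot|$ for the Euclidean norm of an array. A prime on a vector or matrix means transposition. Positive constants $c$ and $C$ may change from line to line.

\section{Characterization and Identifiability of Subordinate Diffusions}\label{s2}
The Gaussian case shows what to expect.

\begin{example}\label{ex1}
Let $\gG f=f''-xf'$. Both boundaries are natural and the $\varphi_k$ are Hermite polynomials. By \citet{SB}, the solutions of \eqref{HS} are the mixtures of standard bivariate normal laws. A correlation $e^{-t}$ corresponds to the random time taking the value $t$. A negative correlation is compatible with \eqref{HS} but does not come from a time change. Thus a condition like \eqref{PQD} is needed when both boundaries are natural.
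\end{example}

In this example $\varphi_k$ grows like $x^k$, that is, like $e^{\lambda_k\tau(x)}$. The next lemma shows that the corresponding statement about logarithmic derivatives is always true. Its part (b) is the known eigentime identity; see \citet{CM} and \citet{Pi}.

\begin{lemma}\label{watch}
Suppose Assumption \ref{a1} holds.

(a) For every $k\ge1$, the ratio
\begin{equation}\label{ratio}
\frac1{\lambda_k}\frac{d\log\varphi_k}{d\tau}(x)=\frac{\int_x^r\varphi_k\,dq}{\varphi_k(x)\bar q(x)}
\end{equation}
is at least $1$ near $r$ and tends to $1$ as $x\to r$. In particular, $|\varphi_k|$ eventually increases towards each boundary, and it is unbounded there if and only if that boundary is natural.

(b) $\sum_{k\ge1}1/\lambda_k=\int\bar q(1-\bar q)\,ds$. This sum is infinite if and only if $X$ has a natural boundary.
\end{lemma}

We also need the link between the moment conditions and the eigenfunctions.

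\begin{lemma}\label{diag}
Suppose Assumption \ref{a1} holds, $2\le a<\infty$, and all $\varphi_k$ belong to $L^a(q)$. Let $B$ be a bounded bilinear form on $L^a(q)\times L^a(q)$ with $B(\gG f,g)=B(f,\gG g)$ for $f,g\in\gC$. Then $B(\varphi_j,\varphi_k)=0$ whenever $j\ne k$.
\end{lemma}

\begin{thm}\label{t1}
Suppose Assumption \ref{a1} holds.

(a) Let $X$ have a natural boundary. A random pair $(\xi,\zeta)$ in $(l,r)^2$ has the law of $(X_0,X_S)$, for some independent $S$ with values in $[0,\infty]$, if and only if it satisfies \eqref{HS} and \eqref{PQD}. If exactly one boundary is natural, \eqref{PQD} can be omitted. The law of $S$ is unique. If $r$ is natural, it is the weak limit on $[-\infty,\infty]$, as $x\to r$, of the conditional law of $\tau(x)-\tau(\zeta)$ given $\xi>x$.

(b) If $X$ has no natural boundary, there is a pair that satisfies \eqref{HS} and \eqref{PQD} but has no such representation.
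\end{thm}

The limit formula explains the role of the boundary. Near a natural boundary, $\tau(X)$ decreases at almost exactly unit speed, so the displacement of $\tau$ measures the elapsed time. Conditions \eqref{HS} then force the same law of the elapsed time on the whole state space. In continuous time we obtain a converse to Bochner's subordination.

\begin{corollary}\label{c1}
Suppose Assumption \ref{a1} holds and $X$ has a natural boundary. Let $Y$ be a stationary Markov process with marginal law $q$ whose transition operators satisfy $\gK_t\varphi_k=e^{-\psi_kt}\varphi_k$ for all $k$ and $t$. If both boundaries are natural, assume also that each pair $(Y_0,Y_t)$ satisfies \eqref{PQD}. Then there are a unique $a\ge0$ and a unique Laplace exponent $\phi$ such that
\[
\psi_k=a+\phi(\lambda_k),\qquad k\ge1 .
\]
That is, $Y$ is a subordinate of $X$, redrawn from $q$ at rate $a$. If $X$ has no natural boundary, the conclusion fails even under \eqref{PQD}.
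\end{corollary}

We turn to identifiability. In part (a) below the clocks need not be L\'evy processes, or even Markovian. It therefore covers the stochastic volatility models of \citet{LL}, whose estimation is raised as an open problem by \citet{GL}. The identification of $\gG$ up to scale is due to \citet{HST} and \citet{GL}; the new assertion concerns the clock.

\begin{thm}\label{t2}
Suppose Assumption \ref{a1} holds.

(a) Let $X$ have a natural boundary, and let $\tilde X$ be another diffusion satisfying Assumption \ref{a1}. Let $T$ and $\tilde T$ be finite nondecreasing processes that start at $0$ and are independent of $X$ and $\tilde X$ respectively, with $P(T_\Delta>0)>0$. Then $(X_{T_{i\Delta}})_{i\ge0}$ and $(\tilde X_{\tilde T_{i\Delta}})_{i\ge0}$ have the same law if and only if, for some $c>0$, $\tilde\gG=c\gG$ and $(c\tilde T_{i\Delta})_{i\ge0}$ has the law of $(T_{i\Delta})_{i\ge0}$.

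(b) Let $X$ have no natural boundary, and let $T$ be a subordinator whose L\'evy measure dominates a positive multiple of Lebesgue measure on some interval. Then an infinite-dimensional family of L\'evy measures gives the same law to the entire process $(Y_t)_{t\ge0}$.
\end{thm}

\section{A Two-Step Estimation Procedure with an Unknown Clock}\label{s3}
Now let $b$ and $\sigma$ depend on $\theta\in\Theta\subset\mathbb R^p$, with true value $\bar\theta$, and let $(\gamma,\nu)$ be unrestricted. Like \citet{GL}, we estimate the diffusion first and the clock second.

\subsection{The Moment Conditions and Their Weights}
Choose $f_1,f_2,\dots\in\gC$ such that every $f\in\gC$ is a uniform limit of linear combinations $g_j$ of them for which $\gG g_j\to\gG f$ uniformly. For instance, take the constant $1$ and the primitives of all quadratic B-splines on dyadic grids with support in $(l,r)$. Let $m_n(x,y;\theta)$ be the vector of the functions $m_{f_i,f_j}$, $i,j\le J_n$, computed with the generator $\gG_\theta$. We let $J_n\to\infty$ so slowly that, for large $n$,
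\begin{equation}\label{slow}
|m_n|+|\partial_\theta m_n|+|\partial^2_\theta m_n|\le\log n\quad\text{on }(l,r)^2\times\Theta .
\end{equation}
This is possible under Assumption \ref{a3}(a) below. Put $\bar m_n(\theta)=n^{-1}\sum_{i=1}^nm_n(y_{i-1},y_i;\theta)$.

Let $\tilde\theta_n\in\Theta$ be any $\sqrt n$-consistent estimator. Split the transitions into $N=\lfloor n/L\rfloor$ consecutive blocks of length $L=\lfloor n^{1/5}\rfloor$, and let $V_j$ be the sum of $m_n(y_{i-1},y_i;\tilde\theta_n)$ over block $j$. Define
\[
\hat D=\partial_\theta\bar m_n(\tilde\theta_n),\qquad
\hat\Sigma=\frac1{NL}\sum_{j=1}^NV_jV_j',\qquad
\hat W=\hat D'\Big(\hat\Sigma+\frac{I}{\log n}\Big)^{-1}.
\]
The estimator is
\begin{equation}\label{est}
\hat\theta_n=\tilde\theta_n-(\hat W\hat D)^{-1}\hat W\,\bar m_n(\tilde\theta_n),
\end{equation}
with $\hat\theta_n=\tilde\theta_n$ if $\hat W\hat D$ is singular. It requires only $b$, $\sigma^2$ and their derivatives in $\theta$.

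\subsection{The Distribution of the Clock}\label{s32}
Fix a small $\alpha>0$ and let $M$ be the number of eigenvalues in $(0,\alpha\log n]$. For $1\le k\le M$,
\[
\hat\rho_k=\frac1{n\|\varphi_k\|_1}\sum_{i=1}^n\sgn\big(\varphi_k(y_{i-1})\big)\varphi_k(y_i)
\]
is an unbiased estimator of $\rho_k$. Let $\hat\mu$ minimize $\sum_{k\le M}|\hat\rho_k-\int e^{-\lambda_kt}\hat\mu(dt)|$ over the weakly compact set of probability measures on $[0,\infty]$. This is a linear program. We write $\hat F$ and $F$ for the distribution functions of $\hat\mu$ and $\mu$. The eigenpairs are treated as known here, and Remark \ref{approx} deals with errors in them.

\section{Asymptotic Efficiency and Minimax Bounds}\label{s4}
From now on, all objects refer to the true parameter values unless stated otherwise. The following assumptions are verified for standard models in Section \ref{s5}.

\begin{assumption}\label{a2}
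(a) $\lambda_{k+1}-\lambda_k\ge\kappa>0$ for all $k\ge0$. (b) $\log\|\varphi_k\|_1=o(\lambda_k)$. (c) $(\gE,q)$ satisfies a logarithmic Sobolev inequality.
\end{assumption}

\begin{assumption}\label{a3}
(a) $\Theta$ is compact and convex, and $\bar\theta$ is an interior point. Every $\gG_\theta$ satisfies Assumption \ref{a1} on $(l,r)$. The functions $b$, $\sigma^2$ and their first two derivatives in $\theta$ are continuous in $(x,\theta)$.

(b) With the subordinator held fixed, the law of $(T_\Delta,y_0,y_1)$ is differentiable in quadratic mean at $\bar\theta$.

(c) No derivative of $\gG_\theta$ at $\bar\theta$ in a nonzero direction is a constant multiple of $\gG$.
\end{assumption}

\begin{assumption}\label{a4}
The support of $\nu$ has an accumulation point in $(0,\infty)$, and $\mu(\{0\})=0$. Moreover, $\mu*U_\varepsilon\le C\mu$ for $0<\varepsilon\le1$, where $U_\varepsilon$ is the uniform law on $[\varepsilon,2\varepsilon]$.
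\end{assumption}

Assumption \ref{a3}(c) fixes the time scale, which the data cannot determine. Assumption \ref{a4} concerns only the true subordinator.

\subsection{The Diffusion Parameters}
We first derive the efficiency bound in the usual way. Let $Q$ be the law of $(y_0,y_1)$, and let $L_0^2(Q)$ be the space of centered functions in $L^2(Q)$. For $a\in\mathbb R^p$ and a bounded $h$ with compact support in $(0,\infty)$, consider the submodel $\varepsilon\mapsto(\bar\theta+\varepsilon a,\gamma,(1+\varepsilon h)\nu)$. The law of $(T_t)_{t\le\Delta}$ is differentiable in quadratic mean, with score
\[
A_h=\sum_{t\le\Delta}h(T_t-T_{t-})-\Delta\int h\,d\nu .
\]
By Assumption \ref{a3}(b), the joint law of this path and $(y_0,y_1)$ is differentiable too. Differentiability in quadratic mean passes to any statistic, with the score replaced by its conditional expectation \citep{LY}. Hence, if $\ell$ is the score of $Q$ with respect to $\theta$, the transition law has score
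\[
a'\dot\ell+E[A_h\mid y_0,y_1],\qquad \dot\ell=\ell-E[\ell\mid y_0].
\]
Let $\gT$ be the closure in $L^2(Q)$ of the set of functions $E[A_h\mid y_0,y_1]$. Let $\ell^*$ be $\dot\ell$ minus its projection on $\gT$, and put $I_*=E[\ell^*\ell^{*\prime}]$. The chain is stationary and ergodic, so the submodels are locally asymptotically normal and the convolution theorem applies; see \citet{GW} and \citet[Chapter 25]{vdV}. It says that if $I_*$ is nonsingular, the limit law of any regular estimator of $\theta$ is the convolution of $\mathcal N(0,I_*^{-1})$ with some other law.

Let $\gH$ be the closed linear span in $L^2(Q)$ of $\{m_{f,g}:f,g\in\gC\}$. The next result is the key to attaining the bound.

\begin{proposition}\label{complete}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, $L_0^2(Q)$ is the orthogonal sum of $\gH$ and $\gT$.
\end{proposition}

\begin{proof}
The two spaces are orthogonal because $E[m_{f,g}(y_0,y_1)\mid T]=0$. Let $v\in L_0^2(Q)$ be orthogonal to both. We must show that $v=0$.

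The density of $Q$ with respect to $q\otimes q$ is $\bar p=\int p_t\,\mu(dt)$. Let $\gW=L^2(\bar p^{-1}q\otimes q)$, and note that $\|\cdot\|_1\le\|\cdot\|_\gW$. Put $u=v\bar p\in\gW$ and $e_k(x,y)=\varphi_k(x)\varphi_k(y)$. We show that $u$ is orthogonal in $\gW$ to every $e_k$, and also lies in their closed span.

\emph{Step 1: $\|e_k\|_\gW\le C_te^{2t\lambda_k}$ for every $t>0$.}
We use two consequences of the logarithmic Sobolev inequality; see \citet[Section 5.2]{BGL} and \citet{MOS}. The first is hypercontractivity: for each $t>0$, $\gP_t$ is a contraction from $L^2$ to $L^{a(t)}$, where $a(t)>2$ and $a(t)\to\infty$. Thus $\|\varphi_k\|_{a(t)}\le e^{t\lambda_k}$. The second is reverse hypercontractivity of the product semigroup: for each $a<\infty$, all sufficiently large $t$ and all $f\ge0$,
\[
\big\|1/(\gP_t\otimes\gP_t)f\big\|_a\le\Big(\iint\sqrt f\,dq\,dq\Big)^{-2}.
\]
Taking $f=p_1$ shows that $\|1/p_t\|_a$ is bounded for $t$ in some half-line $A$. Since $\nu\ne0$, we have $\mu(A)>0$, and Jensen's inequality gives $1/\bar p\le\mu(A)^{-2}\int_Ap_t^{-1}\mu(dt)$. Hence $1/\bar p\in L^a$ for all $a<\infty$. The claim follows from H\"older's inequality $\|e_k\|_\gW^2\le\|\varphi_k\|_a^4\|1/\bar p\|_{a/(a-2)}$ with $a=a(t)$.

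\emph{Step 2: $u$ is orthogonal to every $e_k$.}
For $t>0$, the pair $(X_0,X_{T_\Delta+t})$ has density $\sum_k\rho_ke^{-\lambda_kt}e_k$. By Step 1 and Assumption \ref{a2}(a), this series converges absolutely in $\gW$. Therefore
\[
\Phi(t):=E[v(X_0,X_{T_\Delta+t})]=\sum_{k\ge0}\rho_k\langle u,e_k\rangle_\gW\,e^{-\lambda_kt}.
\]
The compensation (Mecke) formula for the jumps of $T$ and $E[v]=0$ give $0=E[vA_h]=\Delta\int h\Phi\,d\nu$ for all $h$. So $\Phi$ vanishes on the support of $\nu$. It is analytic on $(0,\infty)$, so it vanishes identically. A Dirichlet series determines its coefficients and $\rho_k>0$. Hence $\langle u,e_k\rangle_\gW=0$ for all $k$.

\emph{Step 3: smoothed versions of $u$ lie in the closed span of the $e_k$.}
The form $B(f,g)=E[v(y_0,y_1)f(y_0)g(y_1)]$ is bounded on $L^4\times L^4$ and on $L^\infty\times L^2$. Since $v\perp\gH$, Lemma \ref{diag} gives $B(\varphi_j,\varphi_k)=0$ for $j\ne k$.

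The eigenfunctions span a dense subspace of $L^4$. Indeed, suppose $w\in L^{4/3}$ annihilates them. For large $t$, $\gP_tw$ lies in $L^2$ by hypercontractivity and duality, so it vanishes. A symmetric Markov semigroup is analytic on $L^{4/3}$ \citep{St}, so $w=0$.

It follows that $B(f,\varphi_k)=\beta_k\langle f,\varphi_k\rangle$ for bounded $f$, where $\beta_k=B(\varphi_k,\varphi_k)$. The choice $f=\sgn\varphi_k$ gives
\begin{equation}\label{beta}
|\beta_k|\le\|v\|_{L^2(Q)}/\|\varphi_k\|_1 .
\end{equation}
Let $\mathcal A_\varepsilon=\int\gP_t\,U_\varepsilon(dt)$, acting on the second variable. Then
\begin{equation}\label{series}
\mathcal A_\varepsilon u=\sum_{k\ge0}\beta_k\Big(\int e^{-\lambda_kt}U_\varepsilon(dt)\Big)e_k .
\end{equation}
To see this, note that the series converges absolutely in $\gW$ by \eqref{beta}, Step 1 and Assumption \ref{a2}(a),(b). Both sides, integrated against $f(x)g(y)$ with $f,g$ bounded, give $B(f,\mathcal A_\varepsilon g)$.

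\emph{Step 4: removing the smoothing.}
Assumption \ref{a4} gives $\mathcal A_\varepsilon\bar p\le C\bar p$. By the Cauchy--Schwarz inequality,
\[
(\mathcal A_\varepsilon u)^2\le\mathcal A_\varepsilon(u^2/\bar p)\,\mathcal A_\varepsilon\bar p\le C\bar p\,\mathcal A_\varepsilon(u^2/\bar p),
\]
so $\|\mathcal A_\varepsilon u\|_\gW^2\le C\|u\|_\gW^2$. As $\varepsilon\to0$, $\mathcal A_\varepsilon u\to u$ in $L^1$, and hence weakly in $\gW$. By Step 2 and \eqref{series}, $\|u\|_\gW^2=\lim_{\varepsilon\to0}\langle u,\mathcal A_\varepsilon u\rangle_\gW=0$.
\end{proof}

The operator $\gK$ has norm $\rho_1<1$ on centered functions. For $m\in L_0^2(Q)$ we can therefore define
\begin{equation}\label{mart}
w=\sum_{j\ge0}\gK^jE[m\mid y_0=\cdot\,],\qquad \tilde m(x,y)=m(x,y)+w(y)-w(x).
\end{equation}
Then $E[\tilde m\mid y_0]=0$. The map $m\mapsto\tilde m$ is bounded on $L^2_0(Q)$ and fixes martingale differences. Each of $y_0$ and $y_1$ is independent of $T$, so $\gT$ is orthogonal to all functions of a single coordinate. In particular, $\ell^*$ is a martingale difference.

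\begin{lemma}\label{jac}
Under Assumptions \ref{a1}, \ref{a3} and \ref{a4}, every $m=m_{f,g}$ satisfies $E[\partial_\theta m]=-E[\tilde m\,\ell^{*\prime}]$. Moreover, $I_*$ is nonsingular.
\end{lemma}

\begin{proof}
Condition \eqref{HS} holds for every $\theta$, and $m$ and its derivatives in $\theta$ are bounded. Differentiation gives $E[\partial_\theta m]=-E[m\ell']$. By reversibility $\ell$ is symmetric in its two arguments, so $E[m\ell']=E[\tilde m\ell']$. Finally, $\tilde m$ is orthogonal to $\gT$ and to functions of $y_0$, so $\ell$ can be replaced by $\ell^*$.

Now suppose $a'\ell^*=0$, and let $\dot\gG$ be the derivative of $\gG_\theta$ in the direction $a$. By the first part,
\begin{equation}\label{comm}
\langle\dot\gG f,\gK g\rangle=\langle\gK f,\dot\gG g\rangle,\qquad f,g\in\gC .
\end{equation}
Write $f_s=df/ds$, which ranges over $C_c^1(l,r)$. We have $\dot\gG f=\chi\,\gG f+\chi_1f_s$ for some continuous functions $\chi,\chi_1$. Taking $g=1$ in \eqref{comm} gives $d\chi=\chi_1\,dq$, that is, $\dot\gG f=d(\chi f_s)/dq$.

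The functions $\eta_k=\lambda_k^{-1/2}d\varphi_k/ds$, $k\ge1$, are orthonormal in $L^2(ds)$, and $(\gK g)_s=\hat\gK g_s$ with $\hat\gK=\sum_{k\ge1}\rho_k\,\eta_k\otimes\eta_k$. Since $\gK$ preserves monotonicity, $\hat\gK$ preserves positivity, so its bilinear form is given by a Radon measure on $(l,r)^2$. After integration by parts, \eqref{comm} reads $\int\chi f_s\,\hat\gK g_s\,ds=\int\chi g_s\,\hat\gK f_s\,ds$. Thus the measure is carried by $\{\chi(x)=\chi(y)\}$, and $\hat\gK$ commutes with multiplication by $1_{\{\chi>z\}}$ for every real $z$. The eigenvalue $\rho_1$ is simple, so $1_{\{\chi>z\}}\eta_1$ is a multiple of $\eta_1$. But $\eta_1>0$ by \eqref{flux}. Hence $\chi$ is constant, $\dot\gG=\chi\gG$, and $a=0$ by Assumption \ref{a3}(c).
\end{proof}

We will use the following variance bound. Let $G_j$ be one and the same function of the $j$th of $N$ consecutive blocks of transitions, all of the same length. By the Markov property, the correlation between blocks $i\ne j$ is at most $\rho_1^{|i-j|-1}$. Therefore
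\begin{equation}\label{var}
E\Big|\frac1N\sum_{j=1}^NG_j-E[G_1]\Big|^2\le\frac{3E|G_1|^2}{(1-\rho_1)N}.
\end{equation}

\begin{thm}\label{t3}
Suppose Assumptions \ref{a1}--\ref{a4} hold and $\tilde\theta_n-\bar\theta=O_P(n^{-1/2})$. Then the estimator \eqref{est} satisfies
\[
\sqrt n(\hat\theta_n-\bar\theta)=I_*^{-1}\frac1{\sqrt n}\sum_{i=1}^n\ell^*(y_{i-1},y_i)+o_P(1)\ \overset{d}{\longrightarrow}\ \mathcal N(0,I_*^{-1}).
\]
It is regular and attains the semiparametric efficiency bound. Moreover, $\hat W\hat D\to I_*$ in probability.
\end{thm}

\begin{proof}
Write $m=m_n(\cdot\,;\bar\theta)$, $D=E[\partial_\theta m]$, $\Sigma=E[\tilde m\tilde m']$ and $W=D'(\Sigma+I/\log n)^{-1}$. By Lemma \ref{jac}, the $j$th row of $-W$ is the row vector $a$ that minimizes
\[
E[(\ell^*_j-a\tilde m)^2]+|a|^2/\log n .
\]
By Proposition \ref{complete}, $\ell_j^*\in\gH$. So $\ell_j^*$ is a limit of finite linear combinations of the functions $m_{f_i,f_k}$. The bounded map \eqref{mart} fixes $\ell_j^*$, so it is also the limit of the same combinations of the $\tilde m_{f_i,f_k}$. Since $J_n\to\infty$, the minimum tends to zero. Consequently
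\begin{equation}\label{lim}
-W\tilde m\to\ell^*\ \text{ in }L^2(Q),\qquad WD=E[(-W\tilde m)\ell^{*\prime}]\to I_* .
\end{equation}

By \eqref{slow} and \eqref{var}, both $\hat D-D$ and $\bar m_n(\bar\theta)$ are $O_P(n^{-1/2}\log n)$. In $\hat\Sigma$, replacing $\tilde\theta_n$ by $\bar\theta$ costs $O_P(Ln^{-1/2}\log^2n)$. Replacing the average over blocks by its mean then costs $O_P(LN^{-1/2}\log^2n)$. This mean differs from $\Sigma$ by $O(L^{-1/2}\log^2n)$, because the first block sums of $\tilde m$ and $m$ differ by $w(y_L)-w(y_0)$ and $\|w\|_2\le C\log n$. It follows that $\hat W-W=O_P(n^{-1/10}\log^5n)$. Since also $|W|\le\log^2n$, we obtain $\hat W\hat D\to I_*$.

Taylor's formula gives $\bar m_n(\tilde\theta_n)=\bar m_n(\bar\theta)+\hat D(\tilde\theta_n-\bar\theta)+O_P(n^{-1}\log n)$. Substituting this in \eqref{est} and using the bounds above, we get
\[
\sqrt n\,\hat W\hat D(\hat\theta_n-\bar\theta)=-\sqrt n\,W\bar m_n(\bar\theta)+o_P(1)=-\frac1{\sqrt n}\sum_{i=1}^nW\tilde m(y_{i-1},y_i)+o_P(1).
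\]
Martingale differences are orthogonal, so \eqref{lim} allows us to replace $-W\tilde m$ by $\ell^*$. The martingale central limit theorem gives the limit law. Regularity follows from Le Cam's third lemma, because $E[\ell^*(a'\dot\ell+v)]=I_*a$ for all $v\in\gT$.
\end{proof}

\subsection{The Clock}
Now take $X$ as known. Fix $\bar\rho\in(0,1)$, and let $\mathcal S$ be the class of all subordinators with $\rho_1\le\bar\rho$. This only excludes clocks that run too slowly. Define
\[
R_n(t)=\inf_{\tilde F}\ \sup_{\mathcal S}\ E\int_0^t|\tilde F(u)-F(u)|\,du,\qquad H_n=2\sum_{0<\lambda_k\le\log n}\frac1{\lambda_k},
\]
where the infimum is over all estimators based on $y_0,\dots,y_n$.

\begin{thm}\label{t4}
Under Assumptions \ref{a1} and \ref{a2}(a),(b), there are constants $c,C>0$ such that, for all large $n$,
\[
R_n(H_n-u)\le Ce^{-\kappa u/8}\quad(0\le u\le H_n),\qquad R_n(H_n+C)\ge c .
\]
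The upper bound is achieved by the estimator of Section \ref{s32} with any fixed $\alpha\le\kappa/(4\kappa+16)$.
\end{thm}

By Lemma \ref{watch}(b), the horizon $H_n$ tends to infinity exactly when $X$ has a natural boundary.

\begin{proof}
\emph{Upper bound.} Put $\Lambda=\alpha\log n$. By Assumption \ref{a2}(a), $\lambda_k\ge\kappa k$, and hence $2\sum_{k\le M}1/\lambda_k\ge H_n-C$. On the half-plane $\operatorname{Re}z>0$, let
\[
f(z)=\int_{[0,\infty)}e^{-zt}(\hat\mu-\mu)(dt),\qquad B(z)=\prod_{k=1}^M\frac{\lambda_k-z}{\lambda_k+z},
\]
and let $B_k$ be the product with its $k$th factor omitted. We have $|f|\le2$, $|B_k|\le1$ and
\[
\frac1{|B_k(\lambda_k)|}\le\frac{(2\Lambda/\kappa)^{M-1}}{(k-1)!\,(M-k)!}\le e^{4\Lambda/\kappa}.
\]
By the definition of $\hat\mu$,
\begin{equation}\label{eps}
\varepsilon:=\sum_{k\le M}\frac{|f(\lambda_k)|}{|B_k(\lambda_k)|}\le2e^{4\Lambda/\kappa}\sum_{k\le M}|\hat\rho_k-\rho_k| .
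\end{equation}
Since $\|\varphi_k\|_1\ge ce^{-\lambda_k}$, \eqref{var} gives $E[\varepsilon]\le Cn^{-1/4}\log n$ uniformly over $\mathcal S$.

The function $f-\sum_kf(\lambda_k)B_k/B_k(\lambda_k)$ is bounded by $2+\varepsilon$ and vanishes at $\lambda_1,\dots,\lambda_M$. By the maximum principle it is bounded by $(2+\varepsilon)|B|$. Hence $|f|\le2|B|+2\varepsilon$.

Let $a=\kappa/8$. Using $1-x\le e^{-x}$, we obtain
\begin{align*}
\log|B(a+i\omega)|^2&\le-4a\sum_{k\le M}\frac{\lambda_k}{(\lambda_k+a+|\omega|)^2}
\le-4a\sum_{k\le M}\frac1{\lambda_k}+4a\sum_{k\ge1}\min\Big\{\frac1{\kappa k},\frac{2(a+|\omega|)}{\kappa^2k^2}\Big\}\\
&\le-2aH_n+\tfrac12\log(1+|\omega|)+C .
\end{align*}
The Laplace transform of $\hat F-F$ is $f(z)/z$. By the Cauchy--Schwarz inequality and Plancherel's theorem on the line $\operatorname{Re}z=a$,
\begin{equation}\label{loss}
\int_0^t|\hat F-F|\le Ce^{at}\Big(\int\frac{|f(a+i\omega)|^2}{a^2+\omega^2}\,d\omega\Big)^{1/2}\le Ce^{at}\big(e^{-aH_n}+\varepsilon\big).
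\end{equation}
As $H_n=O(\log\log n)$, we have $E[\varepsilon]\le Ce^{-aH_n}$, and the upper bound follows.

\emph{Lower bound.} Now form $B$ from all eigenvalues in $(0,\log n]$. Let $G$ be the real function with Laplace transform $B(z)/(1+z)^3$, extended by zero to $t<0$. Then $G(0)=0$, and the Laplace transform of $G'$ vanishes at $0$ and at these eigenvalues. The Fourier transform of $G(\cdot+H_n)$ is $e^{i\Psi(\omega)}/(1+i\omega)^3$, where
\[
\Psi(\omega)=2\sum_{0<\lambda_k\le\log n}\Big(\frac\omega{\lambda_k}-\arctan\frac\omega{\lambda_k}\Big),\qquad|\Psi'(\omega)|\le|\omega|\sum_{k\ge1}\lambda_k^{-2}.
\]
By Plancherel's theorem, $\int G^2$ is a positive constant independent of $n$, and
\[
\int\big(1+(t-H_n)^2\big)\big(G(t)^2+G'(t)^2\big)dt\le C .
\]
Hence $\sup|G|\le\int|G'|\le C$. It also follows that $\int_{|t-H_n|\le C_1}|G|\ge c$ for some $C_1$ independent of $n$.

Choose $t_0\ge2$ with $e^{-\lambda_1t_0}\le\bar\rho$. Consider the two subordinators with drift $t_0/\Delta$ and L\'evy measures $\nu_\pm(dt)=\delta\Delta^{-1}(G'(t))_\pm\,dt$. Both belong to $\mathcal S$. Both have the same expected number $\varrho\le C\delta$ of jumps on $[0,\Delta]$. Conditioning on the number of jumps gives
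\[
\big|F_+(t_0+t)-F_-(t_0+t)-e^{-\varrho}\delta G(t)\big|\le\varrho^2 .
\]
For a small fixed $\delta>0$ we conclude that $\int_0^{H_n+C_1+t_0}|F_+-F_-|\ge c$.

On the other hand, $\rho_k^+=\rho_k^-$ when $\lambda_k\le\log n$, and $0\le\rho_k^\pm\le e^{-2\lambda_k}$ for all $k$. Thus
\[
\|\bar p_+-\bar p_-\|_2^2\le\sum_{\lambda_k>\log n}e^{-4\lambda_k}\le Cn^{-4}.
\]
Both chains have stationary law $q$. Changing one transition at a time shows that the laws of the two samples are within $C/n$ in total variation. Le Cam's two-point argument completes the proof.
\end{proof}

\begin{remark}\label{approx}
Suppose the linear program is run with values $\tilde\rho_k$ and $\tilde\lambda_k>0$ obtained from an estimated diffusion or a numerical solver. Since $|e^{-\lambda t}-e^{-\tilde\lambda t}|\le|\log(\tilde\lambda/\lambda)|$, inequality \eqref{eps} remains true with its last sum replaced by $\sum_{k\le M}\big(|\tilde\rho_k-\rho_k|+|\log(\tilde\lambda_k/\lambda_k)|\big)$. If this sum is $O_P(n^{-\delta})$ with $\delta>4\alpha/\kappa$, then \eqref{loss} gives the same upper bound in probability.
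\end{remark}

\section{Examples}\label{s5}
\subsection{Mean-Reverting Diffusions}
The spectral assumptions hold for a large class of models whose eigenfunctions are not known explicitly. The gap estimate below is known in essence \citep{BJ}.

\begin{proposition}\label{convex}
Suppose that, after a $C^2$ change of variable, $\gG f=f''-U'f'$, where $U\in C^2(l,r)$, $U''\ge\kappa>0$, and $U'$ maps $(l,r)$ onto $\mathbb R$. Let accessible boundaries be instantaneously reflecting. Then Assumptions \ref{a1} and \ref{a2} hold.
\end{proposition}

This covers the Ornstein--Uhlenbeck process, the square-root and Jacobi processes whose stationary laws have shape parameters greater than $1$, and the 3/2 process, which is the reciprocal of a square-root process.

In these four models, fix $\sigma$ and let $\theta$ be the two coefficients that enter the drift linearly. Assumption \ref{a3}(a),(c) is then immediate. A preliminary estimator is obtained by matching two moments of $y_i$, or of $1/y_i$ for the 3/2 process. Suppose $E[T_\Delta]<\infty$. By Girsanov's theorem, the law of $(T_\Delta,(X_t)_{t\le T_\Delta})$ has a density that is smooth in $\theta$, with Fisher information
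\[
I_0(\theta)+E[T_\Delta]\int\sigma^{-2}(\partial_\theta b)'(\partial_\theta b)\,dq_\theta ,
\]
where $I_0$ is the information of $q_\theta$. This matrix is finite and continuous in $\theta$. Differentiability in quadratic mean follows from \citet[Lemma 7.6]{vdV} and passes to $(T_\Delta,y_0,y_1)$. So Assumption \ref{a3}(b) holds as well.

The square-root and 3/2 processes have exactly one natural boundary, the Ornstein--Uhlenbeck process has two, and the Jacobi process has none. For the Ornstein--Uhlenbeck and square-root processes with mean-reversion speed $\kappa$, we have $\lambda_k=\kappa k$ and
\[
H_n=\frac2\kappa\log\log n+O(1).
\]

\subsection{Tempered Stable and Gamma Clocks}
For a tempered stable subordinator, including the inverse Gaussian one, $\mu$ has a density proportional to $e^{-\eta t}f(t-\gamma\Delta)$ with $\eta>0$, where $f$ is a one-sided stable density. The function $f$ is unimodal, continuous and positive on $(0,\infty)$, and it has a power tail. Hence $f(t-u)\le Cf(t)$ for $0\le u\le2$, and Assumption \ref{a4} holds.

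For a gamma subordinator the same formula holds with $f(t)=t^{a-1}1_{\{t>0\}}$. If $a\ge1$, then $f$ is nondecreasing. If $a<1$, the cases $t\ge4\varepsilon$ and $t<4\varepsilon$ both give $f*U_\varepsilon\le(4/a)f$. So Assumption \ref{a4} holds again, and Theorem \ref{t3} applies to each of the four diffusions above with each of these clocks.

\subsection{A Model for VIX}
\citet{GL} fit VIX data with an inverse Gaussian subordinate of
\[
dX_t=(c_0+c_1X_t+c_2X_t^2)\,dt+X_t^\beta\,dW_t ,
\]
and obtain $c_0>0$ and $\beta\approx2.37$. As $x\to\infty$, $s'(x)$ tends to a positive constant and $\bar q(x)$ is of order $x^{1-2\beta}$. As $x\to0$, $(1-\bar q(x))s'(x)\to1/c_0$. So neither boundary is natural. By Theorem \ref{t2}(b), infinitely many L\'evy measures produce exactly the fitted process, and no sampling frequency can tell them apart. In this model the shape of the clock is identified only through the parametric assumption. With the 3/2 diffusion as background, it would be identified without that assumption.

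\section{Conclusions}\label{s6}
The Hansen--Scheinkman conditions lose nothing when the clock is unknown. In the presence of a natural boundary they characterize subordination, provided positive dependence is added when both boundaries are natural. With or without such a boundary, they yield a semiparametrically efficient estimator of the diffusion under our regularity conditions. The clock is identified without restrictions exactly when there is a natural boundary, and it can be estimated only up to a slowly growing horizon.

All our results concern scalar diffusions with discrete spectrum. We have not described all solutions of \eqref{HS} that violate \eqref{PQD} when both boundaries are natural. For clocks with dependent increments we have proved identification, but the efficiency bound remains to be found. The finite-sample behavior of the estimators has not been studied here.

\appendix
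\section{Proofs}
\noindent\textbf{Lemma \ref{watch}}: (a) The equality in \eqref{ratio} follows from \eqref{flux}. Let $\Lambda(x)$ be the infimum of $\gE(f,f)/\|f\|_2^2$ over nonzero $f$ that vanish on $(l,x]$. Then $\Lambda(x)\to\infty$ as $x\to r$. Otherwise there would be unit vectors of bounded energy converging weakly to zero. This is impossible, because a discrete spectrum makes the embedding of the form domain in $L^2(q)$ compact.

Let $x$ lie beyond the last zero of $\varphi_k$, with $\Lambda(x)>\lambda_k$. By \eqref{flux}, $\varphi_k$ increases on $[x,r)$, so $f=(\varphi_k-\varphi_k(x))1_{(x,r)}$ is nonnegative. It belongs to the form domain, and
\[
\Lambda(x)\|f\|_2^2\le\gE(f,f)=\gE(\varphi_k,f)=\lambda_k\|f\|_2^2+\lambda_k\varphi_k(x)\|f\|_1 .
\]
Since $\|f\|_1^2\le\bar q(x)\|f\|_2^2$, we obtain
\[
0\le\frac{\int_x^r\varphi_k\,dq}{\varphi_k(x)\bar q(x)}-1=\frac{\|f\|_1}{\varphi_k(x)\bar q(x)}\le\frac{\lambda_k}{\Lambda(x)-\lambda_k}\to0 .
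\]
The last assertion follows by integrating \eqref{ratio}, and by symmetry at $l$.

(b) Parseval's identity for $1_{(x,r)}$ and \eqref{flux} give $\bar q(1-\bar q)=\sum_{k\ge1}\lambda_k^{-2}(d\varphi_k/ds)^2$. Integrate with respect to $ds$ and use $\gE(\varphi_k,\varphi_k)=\lambda_k$. \qed

\bigskip
\noindent\textbf{Lemma \ref{diag}}: The operator $\gG$ maps $\gC$ onto the space $\gC_0$ of continuous, compactly supported functions with $q$-mean zero. Indeed, for $h\in\gC_0$ we can solve $df/ds=\int_l^xh\,dq$. The space $\gC_0$ is dense among the centered functions in $L^a(q)$. On these functions $R=\int_0^\infty\gP_t\,dt$ is bounded, by the spectral gap and Riesz--Thorin interpolation. Also $R\gG f=\langle f,1\rangle-f$ for $f\in\gC$, so $R\gC_0\subset\gC$. The hypothesis now gives
\[
B(h,1)=B(1,h)=0,\qquad B(Rh_1,h_2)=B(h_1,Rh_2)
\]
on $\gC_0$, and by continuity for all centered functions in $L^a(q)$. Apply this to the eigenfunctions, using $R\varphi_k=\varphi_k/\lambda_k$. \qed

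\bigskip
The following form of M\"untz's theorem is used repeatedly.
\begin{itemize}
\item[(M)] If $X$ has a natural boundary, a finite signed measure on $[0,\infty)$ whose Laplace transform vanishes at $\lambda_1,\lambda_2,\dots$ is zero.
\end{itemize}
Indeed, the transform is bounded and analytic in the right half-plane, and by Lemma \ref{watch}(b) its zeros violate the Blaschke condition.

\bigskip
\noindent\textbf{Theorem \ref{t1}}: (a) The necessity of \eqref{HS} and \eqref{PQD} was noted in the introduction. Conversely, suppose \eqref{HS} holds. Taking $g=1$ gives $E[h(\xi)]=0$ for all $h\in\gC_0$, so $\xi\sim q$. Likewise $\zeta\sim q$. Lemma \ref{diag} with $a=2$ and $B(f,g)=E[f(\xi)g(\zeta)]$ yields
\[
E[\varphi_k(\zeta)\mid\xi]=\rho_k\varphi_k(\xi),\qquad \rho_k:=E[\varphi_k(\xi)\varphi_k(\zeta)]\in[-1,1].
\]
By reflection we may assume that $r$ is natural. Write $P^x$ and $E^x$ for conditioning on $\xi>x$, and fix $k\ge1$. By Lemma \ref{watch}(a), as $x\to r$,
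\begin{equation}\label{p1}
\frac{E^x[\varphi_k(\zeta)]}{\varphi_k(x)}=\rho_k\frac{\int_x^r\varphi_k\,dq}{\varphi_k(x)\bar q(x)}\to\rho_k .
\end{equation}

For fixed $y\in(l,r)$, the quantity $E^x[|\varphi_k(\zeta)|;\zeta\le y]$ is bounded in $x$. If $l$ is not natural, this holds because $\varphi_k$ is bounded on $(l,y]$. Otherwise we use \eqref{PQD}, which says that $P^x(\zeta\le z)\le q((l,z])$ for all $z$. Since $|\varphi_k|$ is monotone near $l$, the function $|\varphi_k|1_{(l,y]}$ has a nonincreasing $q$-integrable majorant. The $P^x$-expectation of this majorant is at most its $q$-integral. This is the only use of \eqref{PQD}. As $\varphi_k(x)\to\infty$, the event $\{\zeta\le y\}$ contributes nothing to the limit \eqref{p1}.

Put $Z_x=e^{\tau(\zeta)-\tau(x)}$. Given $\varepsilon\in(0,1)$, choose $y>x_0$ such that $\varphi_k>0$ and $\lambda_k\le d\log\varphi_k/d\tau\le\lambda_k+\varepsilon$ on $[y,r)$. When $x>y$ and $\zeta>y$, the ratio $\varphi_k(\zeta)/\varphi_k(x)$ lies between $Z_x^{\lambda_k}$ and $Z_x^{\lambda_k+\varepsilon}$. When $\zeta\le y$, we have $Z_x\le e^{\tau(y)-\tau(x)}\to0$. Therefore
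\begin{equation}\label{p2}
\limsup_{x\to r}E^x\big[Z_x^{\lambda_k}\wedge Z_x^{\lambda_k+\varepsilon}\big]\le\rho_k\le\liminf_{x\to r}E^x\big[Z_x^{\lambda_k}\vee Z_x^{\lambda_k+\varepsilon}\big].
\end{equation}
The first inequality gives $\limsup_{x\to r}E^x[Z_x^{\lambda_k}]\le2$ for every $k$. Hence, along some sequence $x_j\to r$, the conditional law of $Z_{x_j}$ converges to the law of some $Z\in[0,\infty)$. Since $\lambda_k\to\infty$, every power is eventually uniformly integrable along this sequence. Passing to the limit in \eqref{p2} and then letting $\varepsilon\to0$, we find
\[
\rho_k=E[Z^{\lambda_k}],\qquad k\ge1 .
\]
Because $\rho_k\le1$ and $\lambda_k\to\infty$, we have $Z\le1$ almost surely. Let $S$ be independent of $X$ and distributed as $-\log Z$. The pairs $(\xi,\zeta)$ and $(X_0,X_S)$ have the same marginals and give the same expectation to every $\varphi_j(x)\varphi_k(y)$. They therefore give the same expectation to $f(x)g(y)$ for all $f,g\in L^2(q)$, and so have the same law.

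The numbers $\rho_k$ determine the law of $S$ by (M). In particular all subsequential limits agree, which proves the limit formula.

(b) Now $\varphi_1$ is bounded. For small $\varepsilon>0$, $1+\varepsilon\varphi_1(x)\varphi_1(y)$ is a probability density with respect to $q\otimes q$. It satisfies \eqref{HS}. It also satisfies \eqref{PQD}, because $\int_x^r\varphi_1\,dq\ge0$. But $\rho_1>0=\rho_2$, which is impossible if $\rho_k=E[e^{-\lambda_kS}]$. \qed

\bigskip
\noindent\textbf{Corollary \ref{c1}}: Each $\gK_t$ commutes with $\gG$, so $(Y_0,Y_t)$ satisfies \eqref{HS}. By Theorem \ref{t1}, there are probability measures $\mu_t$ on $[0,\infty]$ with $\int e^{-\lambda_ku}\mu_t(du)=e^{-\psi_kt}$ for $k\ge1$. By (M), $\mu_t*\mu_{t'}=\mu_{t+t'}$. The case $k=1$ shows that $\mu_t\to\delta_0$ as $t\to0$. The restrictions of the $\mu_t$ to $[0,\infty)$ thus form a vaguely continuous convolution semigroup of sub-probability measures. Any such semigroup has Laplace transforms $e^{-t(a+\phi)}$ \citep[Theorem 5.2]{SSV}. Uniqueness follows from (M).

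If there is no natural boundary, let $\gK$ be the kernel constructed for Theorem \ref{t1}(b), and put $\gK_t=e^{t(\gK-I)}$. This is a mixture of powers of $\gK$, each of which satisfies \eqref{PQD}. Here $\psi_1=1-\varepsilon$ and $\psi_2=\psi_3=1$. No $a+\phi$ takes these values, since $\phi$ is either zero or strictly increasing. \qed

\bigskip
\noindent\textbf{Theorem \ref{t2}}: (a) Sufficiency is clear. Suppose the two sampled sequences have the same law. Then $\tilde q=q$ and the one-step conditional expectation operators coincide. Their eigenvalues $E[e^{-\lambda_kT_\Delta}]$ are strictly decreasing in $k$. In particular the operator is not the identity, so the eigenvalues $E[e^{-\tilde\lambda_k\tilde T_\Delta}]$ are strictly decreasing too. Hence $\tilde\varphi_1=\varphi_1$. Since $\int_x^r\varphi_1\,dq>0$, \eqref{flux} gives $\tilde\lambda_1\,d\tilde s=\lambda_1\,ds$. Thus $\tilde\gG=c\gG$ with $c=\tilde\lambda_1/\lambda_1$. After rescaling $\tilde T$ we may assume $c=1$.

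Let $\varsigma$ be the difference between the laws of the first $j$ increments of the two clocks. For all bounded $f_0,\dots,f_j$,
\begin{equation}\label{p3}
\int\big\langle f_0,\ \gP_{t_1}\big(f_1\gP_{t_2}(f_2\cdots\gP_{t_j}f_j)\big)\big\rangle\,\varsigma(dt_1,\dots,dt_j)=0 .
\end{equation}
We show by induction on $j$ that a finite signed measure with property \eqref{p3} is zero. For $j=0$ the measure is a number, and the claim is trivial. For $j\ge1$, \eqref{p3} extends to $f_0\in L^1(q)$. The choice $f_0=\varphi_k$ turns the integrand into $e^{-\lambda_kt_1}\langle\varphi_kf_1,\gP_{t_2}(\cdots)\rangle$. The functions $\varphi_kf_1$ are dense in $L^1(q)$, because $\varphi_k$ has finitely many zeros. So the marginal of $e^{-\lambda_kt_1}\varsigma$ in $(t_2,\dots,t_j)$ has property \eqref{p3}, and it vanishes by the induction hypothesis. This holds for every $k$. By (M), $\varsigma(\cdot\times A)=0$ for every Borel set $A$, so $\varsigma=0$.

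(b) Here $\sum_{k\ge1}1/\lambda_k<\infty$. By \citet{LK}, every interval then supports a nonzero smooth real function $h$ with $\int e^{-\lambda_kt}h(t)\,dt=0$ for all $k\ge1$. Replacing $h$ by $h'$, we may also assume $\int h=0$. Take $h$ with compact support in the interval where $\nu$ is bounded below. For small $\varepsilon$, $\nu+\varepsilon h\,dt$ is a L\'evy measure with the same values $\phi(\lambda_k)$. It therefore gives $Y$ the same transition semigroup. Disjoint subintervals provide infinitely many linearly independent choices of $h$. \qed

\bigskip
\noindent\textbf{Proposition \ref{convex}}: Normalize $U$ so that $dq=e^{-U}dx$. Since $U''\ge\kappa$, $q$ is the image of a Gaussian law under a Lipschitz map \citep{Ca}. Composition with this map transfers to $q$ both the logarithmic Sobolev inequality and the compact embedding of the form domain. This gives Assumption \ref{a1} and Assumption \ref{a2}(c).

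Let $f$ be in the span of $\varphi_1,\dots,\varphi_{k+1}$. Convexity gives $\bar q\le e^{-U}/U'$ near $r$. By \eqref{flux} and the Cauchy--Schwarz inequality,
\begin{equation}\label{p4}
U'(x)f'(x)^2e^{-U(x)}\le\int_x^r(\gG f)^2dq\to0\quad\text{as }x\to r,
\end{equation}
and similarly at $l$. We have the identity $(\gG f)^2e^{-U}=(f''^2+U''f'^2)e^{-U}-(U'f'^2e^{-U})'$. Integrating it gives
\[
\|f''\|_2^2\le\|\gG f\|_2^2-\kappa\|f'\|_2^2\le(\lambda_{k+1}-\kappa)\|f'\|_2^2 .
\]
The derivatives $f'$ form a space of dimension $k+1$, so $\lambda_k\le\lambda_{k+1}-\kappa$ by the min--max principle. This is Assumption \ref{a2}(a).

For Assumption \ref{a2}(b), let $\omega=\sqrt{\lambda_k}$ be large and put
\[
u=\varphi_ke^{-U/2},\qquad v=\omega^{-1}\varphi_k'e^{-U/2},\qquad N=u^2+v^2,\qquad V=\omega N-U'uv .
\]
Then $\int N\,dx=2$. From $u'=\omega v-U'u/2$ and $v'=U'v/2-\omega u$ we get
\[
|N'|\le|U'|N,\qquad V'=-U''uv,\qquad (v^2-u^2)'\ge(U'-2\omega)N .
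\]
On the interval $\{|U'|\le2\omega-1\}$ we have $N/2\le V\le2\omega N$ and $|V'|\le U''V$, and the integral of $U''$ is at most $4\omega$. On each of the two intervals where $2\omega-1\le|U'|\le2\omega+1$, the length is at most $2/\kappa$ and $|N'|\le(2\omega+1)N$. Hence
\[
\max_JN\le e^{C\omega}\min_JN,\qquad J=[x_-,x_+]=\{|U'|\le2\omega+1\},
\]
and $J$ has length $O(\omega)$. To the right of $x_+$ we have $N\le(v^2-u^2)'$, and $v\to0$ at $r$ by \eqref{p4}. So $\int_{x_+}^rN\,dx\le N(x_+)$, and by symmetry $\int_l^{x_-}N\,dx\le N(x_-)$. Since $\int N\,dx=2$, it follows that $N\ge e^{-C\omega}$ on $J$.

Finally, fix a nondegenerate compact interval in $(l,r)$. It lies in $J$ for large $k$. On this interval \eqref{flux} gives $|\varphi_k'|\le C\lambda_k\|\varphi_k\|_1$, and hence also $|\varphi_k|\le C\lambda_k\|\varphi_k\|_1$. Therefore $e^{-C\sqrt{\lambda_k}}\le\|\varphi_k\|_1\le1$, which proves Assumption \ref{a2}(b). \qed

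\end{document}
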